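# Ensemble volume without an invariance postulate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hall characterised the exponential of entropy, up to normalisation, as the only continuous measure of ensemble volume with five geometric properties: invariance, a Cartesian rule, a projection rule, additivity and uniformity. Here invariance and uniformity are discarded, and additivity is weakened to a qualitative substitution rule. Continuity is replaced by Borel measurability, together with the requirement that the volume of at least one mixture depends on its nonzero weights. It is proved that any such volume, defined for finite-entropy ensembles on a family of spaces closed under composition, has the form $\exp(aS(\rho)+{\rm Tr}[\rho A])$. Here $S$ is the entropy, $a\ge0$, and $A$ is an observable that adds over subsystems. The result covers discrete, continuous and quantum ensembles, including infinite-dimensional ones. Hall's additivity property gives $a=1$, so that the volume is determined by a relative entropy whose reference measure is derived from the postulates. Examples show that none of the remaining postulates or regularity conditions can be omitted.

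## I. INTRODUCTION

Two aims are pursued in this paper. One is to decide which hypotheses in Hall's uniqueness theorem for ensemble volume [1] are responsible for the appearance of entropy. The other is to derive entropy without assuming any symmetry of the underlying space.

Hall considered a volume $V(\rho)$, for classical or quantum ensembles $\rho$ on a space $\Gamma$, with the following properties.

- (i) *Invariance:* $V$ is unchanged by all permutations, measure-preserving maps or unitaries, according to the type of ensemble.
- (ii) *Cartesian property:* volumes multiply for uncorrelated ensembles.
- (iii) *Projection:* a joint volume is at most the product of the two marginal volumes.
- (iv) *Additivity:* the equal mixture of $m$ non-overlapping ensembles of volume $v$ has volume $mv$.
- (v) *Uniformity:* no other mixture of these ensembles has a larger volume.

His theorem states that a continuous $V$ with these properties equals $K(\Gamma)e^{S(\rho)}$, where $S(\rho)=-{\rm Tr}[\rho\ln\rho]$. He suggested that (v) might be dispensable.

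It will be shown that both (i) and (v) can be removed, and that a much weaker form of (iv) suffices. Continuity can be replaced by measurability, provided one excludes *degenerate* volumes, which take no account of the nonzero weights in any mixture. The solutions are then

$$V(\rho)=\exp\big(aS(\rho)+{\rm Tr}[\rho A]\big).$$

Thus the numerical factor in (iv) serves only to fix $a=1$, and (i) serves only to make $A$ constant. Removing continuity is useful in itself, since $e^S$ is not continuous in trace norm on infinite spaces.

The closest earlier result is that of Aczél, Forte and Ng [2]. They showed that a function of finite distributions which is symmetric, additive, subadditive and insensitive to impossible outcomes is a nonnegative combination of the Shannon and Hartley entropies. In that setting the redundancy of (v) already follows from their work. Versions for density operators and probability densities were given by Ochs [3] and by Forte and Sastri [4]. Later approaches use correlated catalysis [5,6] or the law of large numbers [7], and all of these rest on invariance. Li, Chen and Asoodeh [8] have recently weakened subadditivity in the presence of a monotonicity axiom. No axiom of either kind is used here.

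Relative entropy has been characterised by Wilming, Gallego and Eisert [9], and on arbitrary von Neumann algebras by Longo [10]. In these results the reference state is supplied as an argument, and data processing and a form of continuity are assumed. Sums of an entropy and a mean value also occur in the theory of entropies that depend on outcomes as well as probabilities, surveyed in [11]. To my knowledge they are obtained there from a recursivity or branching axiom. In the present paper the corresponding grouping rule is a conclusion, and deriving it is the main step.

Section II gives examples. The postulates and the theorem are stated in Section III, with the proof placed in the Appendix. Section IV contains two applications, and Section V concludes.

## II. EXAMPLES

### A. Weighted length

Let $\mu(x)$ be a positive continuous function on the line. For a probability density $p(x)$ put

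$$L_\mu=\exp\Big[-\int dx\,p(x)\ln\frac{p(x)}{\mu(x)}\Big].$$

This is Hall's ensemble length in the coordinate $y=\int^x\mu$, that is, as measured with an unevenly marked ruler. If the weight $\mu(x_1)\cdots\mu(x_n)$ is used on $\mathbb R^n$, then (ii)–(v) hold, whereas (i) fails unless $\mu$ is constant. Any theorem without (i) must therefore allow an arbitrary ruler. The question is whether it must allow anything else.

### B. Comparisons

Let $\Gamma=\{0,1\}$, and consider ensembles on the spaces $\Gamma^n$. Each volume in Table I satisfies five of Hall's six hypotheses, these being (i)–(v) and continuity.

TABLE I. Volumes violating exactly one of Hall's hypotheses.

| Volume | Hypothesis violated |
|---|---|
| $({\rm Tr}\sqrt\rho)^2$ on $\Gamma$, and $e^{S(\rho)}$ on $\Gamma^n$ for $n\ge2$ | (ii) |
| $1/{\rm Tr}[\rho^2]$ | (iii) |
| $e^{S(\rho)/2}$ | (iv) |
| number of points in the support of $\rho$ | continuity |

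The entries follow from the properties of Rényi volumes noted in [1]. For the first row, (iii) holds because $({\rm Tr}\sqrt\rho)^2\ge e^{S(\rho)}$. For the second, (iii) fails at $p_{00}=0.8$, $p_{01}=p_{10}=0.1$.

Two further examples show what can happen without invariance. Write $h(p)=-p\ln p-(1-p)\ln(1-p)$.

First, let $\Lambda$ flip each bit independently with probability $1/4$, and put $V(\rho)=e^{S(\Lambda\rho)}$. This volume is continuous and satisfies (ii) and (iii). On one bit, $\ln V=h(1/4+p/2)$ has bounded derivative and is not affine, so it is not $ah(p)$ plus an affine function. Hence additivity and subadditivity of $\ln V$ no longer single out entropy, even up to a mean value, once symmetry is dropped.

Second, let $\chi:\mathbb R\to\mathbb R$ be a non-measurable additive function, and let $\bar n$ be the mean number of ones in the string. Then $\exp[S(\rho)+\chi(\bar n)]$ satisfies (ii)–(iv), since $\chi$ is linear over the rationals. Some regularity assumption is therefore needed.

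## III. ENSEMBLE VOLUME

### A. Notation

A *classical space* is a $\sigma$-finite measure space. Its ensembles are probability densities, identified when equal almost everywhere, and ${\rm Tr}$ denotes integration. Counting measure and Lebesgue measure give the discrete and continuous cases. A *quantum space* is a separable complex Hilbert space, and its ensembles are density operators.

Fix a nonempty family of spaces, all classical or all quantum, which is closed under composition $\Gamma_1,\Gamma_2\mapsto\Gamma_1\Gamma_2$ (product measure or tensor product). The powers of a single space form such a family. Composition is associative, but no symmetry under exchange of factors is assumed.

Uncorrelated ensembles are written $\rho\sigma$ and $\rho^n$. The *projections* of a joint ensemble are its marginals or reduced density operators. Two ensembles $\alpha,\beta$ on the same space are *non-overlapping*, written $\alpha\perp\beta$, if their supports are disjoint or orthogonal.

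The volume need only be defined on a class of *admissible* ensembles, subject to three conditions.

- (D1) Each admissible $\rho$ has ${\rm Tr}|\rho\ln\rho|<\infty$.
- (D2) Finite mixtures and products of admissible ensembles are admissible. So is any ensemble $\sigma\le c\rho$ with $\rho$ admissible and $c<\infty$.
- (D3) Every pure quantum state is admissible. Every classical space is an increasing union of sets $X_k$ of finite positive measure whose uniform distributions are admissible.

For instance, one may take all ensembles satisfying (D1), all finite-rank density operators, or all bounded densities of compact support on $\mathbb R^d$. From now on all ensembles are admissible, and each space is assumed to carry two non-overlapping ones.

A *volume* assigns a number $0<V(\rho)<\infty$ to each ensemble. It is *measurable* if on each space it is a Borel function for the distance ${\rm Tr}|\rho-\sigma|$. It is *degenerate* if $V(\lambda\rho+(1-\lambda)\sigma)$ is independent of $\lambda\in(0,1)$ for every pair $\rho,\sigma$ on every space.

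On a finite set or a finite-dimensional Hilbert space, a degenerate volume depends only on the support. Indeed, two ensembles with the same support are interior points of a common line segment.

### B. Postulates for volume

Three postulates will be used.

*(ii) Cartesian property:* $V(\rho\sigma)=V(\rho)V(\sigma)$.

*(iii) Projection property:* $V(\rho)\le V(\rho_1)V(\rho_2)$ whenever $\rho$ on $\Gamma_1\Gamma_2$ has admissible projections $\rho_1,\rho_2$.

*(iv′) Substitution property:* if $\alpha,\beta,\gamma$ are mutually non-overlapping and all have the same volume, then

$$V\big(\tfrac12\alpha+\tfrac12\beta\big)=V\big(\tfrac12\alpha+\tfrac12\gamma\big).$$

The first two are Hall's. The third follows from the case $m=2$ of (iv). It says that one of two equal pieces may be exchanged for another of the same size, and it prescribes no value for their combined volume. It resembles a restricted form of the Herstein–Milnor independence axiom in utility theory [12].

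### C. Derivation

The following result is proved in the Appendix.

**Theorem.** *In the setting of Sec. III.A, let $V$ be a measurable, non-degenerate volume satisfying (ii), (iii) and (iv′). Then*

$$V(\rho)=\exp\big(aS(\rho)+{\rm Tr}[\rho A_\Gamma]\big)\tag{1}$$

*for every ensemble $\rho$ on every space $\Gamma$, with a constant $a\ge0$ independent of $\Gamma$. In the classical case $A_\Gamma$ is a real measurable function, integrable against every ensemble on $\Gamma$. In the quantum case it is a bounded self-adjoint operator. Both $a$ and $A_\Gamma$ are unique (up to null sets), and*

$$A_{\Gamma_1\Gamma_2}=A_{\Gamma_1}\otimes1+1\otimes A_{\Gamma_2}.\tag{2}$$

*Conversely, every volume of this form is measurable and satisfies (ii), (iii) and (iv′).*

The difficulty is that the postulates describe mixtures of components with *equal* volumes, and no transformation is available to bring other mixtures into this form. The proof attaches a large auxiliary system to both components, and changes its state in one of them until the two volumes agree. The projection property allows this change to be made along a segment on which $\ln V$ is almost linear. Concavity then bounds the volume of the unchanged mixture, with an arbitrarily small error.

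None of the five conditions on $V$ can be omitted. The first, second and fourth rows of Table I show this for (ii), (iii) and non-degeneracy. The last two examples of Sec. II.B show it for (iv′) and measurability.

### D. Relative entropy

Call $V$ *continuous along segments* if $V(\lambda\rho+(1-\lambda)\sigma)$ is always continuous in $\lambda\in[0,1]$. A volume that is continuous in trace norm is both measurable and continuous along segments.

**Corollary 1.** *Let $V$ be measurable, and either non-degenerate or continuous along segments. If $V$ satisfies (ii), (iii) and the case $m=2$ of (iv), then*

$$V(\rho)=e^{-S(\rho|\mu_\Gamma)},\qquad S(\rho|\mu)={\rm Tr}[\rho(\ln\rho-\ln\mu)],\tag{3}$$

*for unique positive weights $\mu_\Gamma=e^{A_\Gamma}$, which satisfy $\mu_{\Gamma_1\Gamma_2}=\mu_{\Gamma_1}\otimes\mu_{\Gamma_2}$. Properties (iv) and (v) then hold for all $m$.*

*Proof.* Take $\alpha\perp\beta$. The ensembles $\alpha\beta$ and $\beta\alpha$ are non-overlapping and have a common volume $v$, so their midpoint has volume $2v$. Continuity along this segment therefore implies non-degeneracy, and the theorem applies.

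For non-overlapping $\rho_i$ of common volume $v$, Eq. (1) gives

$$V\Big(\sum_i\lambda_i\rho_i\Big)=v\exp\Big(-a\sum_i\lambda_i\ln\lambda_i\Big).\tag{4}$$

Hence $a=1$, and all the assertions follow. ∎

The volumes in Table I equal $1$ on every pure ensemble, which in Eq. (3) would force $\mu=1$. None of them is $e^S$. Consequently, *a subset of Hall's six hypotheses implies Eq. (3) for all families of spaces if and only if it contains (ii), (iii), (iv) and continuity.*

## IV. APPLICATIONS

### A. Recovering invariance

Very little symmetry is needed to eliminate the observable in Eq. (1). A transformation is said to preserve $V$ if it maps each admissible ensemble to an admissible ensemble of the same volume.

**Corollary 2.** *Under the hypotheses of the theorem, $V=K(\Gamma)e^{aS}$ on $\Gamma$ if any one of the following holds.*

1. *$\Gamma$ is discrete or quantum, and its pure ensembles all have the same volume.*
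2. *$\Gamma$ is a region of $\mathbb R^d$, and uniform ensembles on sets of equal measure have the same volume.*
3. *$\Gamma$ is $\mathbb R^d$, $\mathbb Z$ or $\mathbb Z_M$, and the single shear $(x,y)\mapsto(x,x+y)$ preserves $V$ on $\Gamma\Gamma$.*
4. *$\Gamma$ is $\ell^2(\mathbb Z)$ or $\ell^2(\mathbb Z_M)$, and the single unitary $U|x,y\rangle=|x,x+y\rangle$ preserves $V$ on $\Gamma\Gamma$.*

*Proof.* It must be shown that $A=A_\Gamma$ is constant. In case 1, $A$ has the same mean in every pure ensemble, and so is constant. In case 2, a non-constant $A$ would have different averages over two subsets of some $X_k$ with equal measure.

In cases 3 and 4 the transformation preserves $S$, so by uniqueness it preserves $A\otimes1+1\otimes A$. In case 3 this gives $A(x+y)=A(y)$ for almost all $(x,y)$, and $A$ is constant.

In case 4 write $U=\sum_x|x\rangle\langle x|\otimes R^x$, where $R$ is the unit shift. The $(x,x')$ block of the commutation relation is

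$$R^x(A_{xx'}1+\delta_{xx'}A)=(A_{xx'}1+\delta_{xx'}A)R^{x'}.$$

For $x\ne x'$ it gives $A_{xx'}=0$, and for $x=x'=1$ it gives $RA=AR$. Thus $A$ is a multiple of the identity. ∎

Property (i) implies condition 1 or 2 for each of Hall's three types of ensemble. Corollaries 1 and 2 therefore contain his theorem, with (v) deleted. For systems of qubits, invariance under all unitaries may be replaced by invariance under one controlled-NOT gate.

### B. Statistical mechanics

Let $F$ be a real measurable function of ensembles which is additive for uncorrelated systems and superadditive for correlated ones. Suppose that $V=e^{-F}$ is non-degenerate and has the substitution property. The theorem gives

$$F(\rho)={\rm Tr}[\rho E]-\theta S(\rho),\qquad\theta\ge0,$$

where $E$ adds over subsystems. This is the nonequilibrium free energy of non-interacting systems with Hamiltonian $E$ at temperature $\theta$. Neither quantity occurs in the postulates. By comparison, the derivation in [9] starts from given Hamiltonians and Gibbs states.

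## V. CONCLUSIONS

For measurable, non-degenerate volumes, the Cartesian, projection and substitution properties determine $\ln V$ as a nonnegative multiple of entropy plus the mean of an additive observable. With Hall's additivity property, the only remaining freedom is a reference weight, as in the example of Sec. II.A. Uniformity is then automatic, and invariance merely makes the weight constant.

Degenerate volumes, of which the support size is one, have not been classified here. The proof also uses arbitrarily many copies of a system, and it is left open how much can be deduced from a bounded number.

## APPENDIX

Let $V$ satisfy the hypotheses of the theorem, and put $H=\ln V$. Steps 1–6 derive a grouping rule for $H$, and are the same for classical and quantum ensembles. Steps 7–10 identify its solutions. The projection property is applied only to finite mixtures of products, so all the projections that occur are admissible.

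### 1. The constant $a$

Call $(\alpha,\beta)$ a *balanced pair* if $\alpha\perp\beta$ and $H(\alpha)=H(\beta)$. Such pairs exist, since $(\alpha\beta,\beta\alpha)$ is balanced whenever $\alpha\perp\beta$.

Let $(\alpha,\beta)$ and $(\alpha',\beta')$ be balanced pairs, possibly on different spaces. The ensembles $\alpha\alpha'$, $\beta\alpha'$ and $\alpha\beta'$ are mutually non-overlapping and have equal volumes. By (iv′) and (ii),

$$H\big(\tfrac12\alpha+\tfrac12\beta\big)+H(\alpha')=H(\alpha)+H\big(\tfrac12\alpha'+\tfrac12\beta'\big).$$

There is therefore a real constant $a$ such that every balanced pair satisfies

$$H\big(\tfrac12\alpha+\tfrac12\beta\big)=H(\alpha)+a\ln2.\tag{A1}$$

By induction, the equal mixture of $2^j$ mutually non-overlapping ensembles with common value $H_0$ has $H=H_0+aj\ln2$.

### 2. Concavity

Let $\rho,\sigma$ be any ensembles on one space, and let $(\alpha,\beta)$ be balanced. Then $(\rho\sigma\alpha,\sigma\rho\beta)$ is balanced. Its midpoint has projections $(\rho+\sigma)/2$, $(\rho+\sigma)/2$ and $(\alpha+\beta)/2$. By (A1) and (iii),

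$$H(\rho)+H(\sigma)+H(\alpha)+a\ln2\le2H\big(\tfrac12\rho+\tfrac12\sigma\big)+H(\alpha)+a\ln2.$$

Thus $H$ is midpoint concave, and the concavity inequality holds for all dyadic weights.

A measurable midpoint-concave real function on an open interval is continuous, by Sierpiński's theorem [13]. Hence $H(\lambda\rho+(1-\lambda)\sigma)$ is continuous for $0<\lambda<1$, and $H$ is concave.

### 3. A lower bound

This step adapts the counting argument in Hall's Appendix. Let $\alpha\perp\beta$, and put $f(\lambda)=H(\lambda\alpha+(1-\lambda)\beta)$. It will be shown that

$$f(\lambda)\ge ah(\lambda)+\lambda H(\alpha)+(1-\lambda)H(\beta).\tag{A2}$$

Let $\lambda\in(0,1)$ be rational, and let $\lambda n$ be an integer. Consider the products of length $n$ with $\lambda n$ factors $\alpha$ and all other factors $\beta$. They are mutually non-overlapping and have equal volumes. Form the equal mixture of any $2^j$ of them, where $2^j\le\binom n{\lambda n}<2^{j+1}$.

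The projections of this mixture are $\lambda_i\alpha+(1-\lambda_i)\beta$, with $\sum_i\lambda_i=\lambda n$. Step 1, (iii) and concavity give

$$n[\lambda H(\alpha)+(1-\lambda)H(\beta)]+aj\ln2\le\sum_if(\lambda_i)\le nf(\lambda).$$

Since $(j\ln2)/n\to h(\lambda)$ as $n\to\infty$, this proves (A2) for rational $\lambda$. It extends to $(0,1)$ by continuity, and is an equality at the endpoints.

### 4. The auxiliary system

*For all $\Delta>0$ and $\epsilon>0$ there are ensembles $\sigma_0,\sigma_2$, with midpoint $\sigma_1$, such that*

$$H(\sigma_1)-H(\sigma_0)=\Delta,\qquad H(\sigma_2)-H(\sigma_1)\ge\Delta-\epsilon.\tag{A3}$$

By non-degeneracy, some segment has interior points $\tau_0,\tau_1$ with $c=H(\tau_1)-H(\tau_0)>0$. Since $\tau_0$ is interior, concavity provides a finite $C\ge c$ such that

$$H((1-t)\tau_0+t\tau_1)\le H(\tau_0)+Ct\qquad(0\le t\le1).$$

Choose a positive integer $J$, and then an integer $N$, with

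$$\Big[\frac c{C(J+1)}\Big]^{1/J}\ge1-\frac\epsilon\Delta,\qquad Nc>(J+1)\Delta.$$

Put $\sigma(t)=(1-t)\tau_0^N+t\tau_1^N$ and $\phi(t)=H(\sigma(t))-NH(\tau_0)$. The function $\phi$ is concave, with $\phi(0)=0$ and $\phi(1)=Nc$. Each of the $N$ projections of $\sigma(t)$ is $(1-t)\tau_0+t\tau_1$. Concavity and (iii) therefore give

$$Nct\le\phi(t)\le NCt.$$

In particular, $\phi$ is continuous on $[0,1)$.

For $0\le j\le J+1$, the equation $\phi(t)=j\Delta$ thus has a least solution $t_j$, and

$$\frac{j\Delta}{NC}\le t_j\le\frac{j\Delta}{Nc}<1.$$

The increments $\delta_j=t_j-t_{j-1}$ are positive, and they are nondecreasing by concavity. Moreover,

$$\prod_{j=1}^J\frac{\delta_j}{\delta_{j+1}}=\frac{\delta_1}{\delta_{J+1}}\ge\frac{t_1}{t_{J+1}}\ge\frac c{C(J+1)}.$$

Hence $\delta_j/\delta_{j+1}\ge1-\epsilon/\Delta$ for some $1\le j\le J$.

Take $\sigma_0=\sigma(t_{j-1})$, $\sigma_1=\sigma(t_j)$ and $\sigma_2=\sigma(t_j+\delta_j)$. The first relation in (A3) holds by construction. Since $t_j+\delta_j\le t_{j+1}$, concavity gives

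$$\phi(t_j+\delta_j)-\phi(t_j)\ge\Delta\,\delta_j/\delta_{j+1}\ge\Delta-\epsilon,$$

which is the second.

### 5. Equal mixtures of unequal volumes

*For all $\alpha\perp\beta$,*

$$H\big(\tfrac12\alpha+\tfrac12\beta\big)=a\ln2+\tfrac12H(\alpha)+\tfrac12H(\beta).\tag{A4}$$

In view of (A1), one may assume $\Delta=H(\beta)-H(\alpha)>0$. Choose $\sigma_i$ as in (A3), and define

$$\omega_i=\tfrac12\alpha\sigma_i+\tfrac12\beta\sigma_0\quad(i=0,1,2),\qquad b=a\ln2+H(\beta)+H(\sigma_0).$$

The pair $(\alpha\sigma_1,\beta\sigma_0)$ is balanced, so $H(\omega_1)=b$. Equations (A2) and (A3) give $H(\omega_2)\ge b+(\Delta-\epsilon)/2$. Since $\omega_1$ is the midpoint of $\omega_0$ and $\omega_2$, concavity implies

$$H(\omega_0)\le2H(\omega_1)-H(\omega_2)\le b-(\Delta-\epsilon)/2.$$

But $\omega_0$ is the product of $(\alpha+\beta)/2$ and $\sigma_0$. Subtracting $H(\sigma_0)$ and letting $\epsilon\to0$ shows that the left side of (A4) is at most the right side. The reverse inequality is (A2).

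### 6. The grouping rule

*The constant $a$ is nonnegative, and for all $\alpha\perp\beta$ and $0\le p\le1$,*

$$H(p\alpha+(1-p)\beta)=ah(p)+pH(\alpha)+(1-p)H(\beta).\tag{A5}$$

Write $\rho_p=p\alpha+(1-p)\beta$ and $f(p)=H(\rho_p)$. Let $f'$ be the right derivative of $f$ on $(0,1)$, and put

$$T(p)=f(p)+(1-p)f'(p)-f(1).$$

This function is nonincreasing. Indeed, for $p<q$ concavity gives $f(q)\le f(p)+(q-p)f'(p)$ and $f'(q)\le f'(p)$.

Let $p_1,\dots,p_n\in[\frac12,1)$ have product $\frac12$. Expanding the product ensemble gives

$$\rho_{p_1}\cdots\rho_{p_n}=\tfrac12\alpha^n+\tfrac12\gamma,\qquad\gamma\perp\alpha^n.$$

For $0\le\lambda\le1$, the $i$th projection of $\lambda\alpha^n+(1-\lambda)\gamma$ is $\rho_{q_i}$, where $q_i=p_i+(2\lambda-1)(1-p_i)$. Bound $H$ for this mixture from below by (A2), and from above by (iii) and the supporting lines of $f$ at the points $p_i$. The result is

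$$ah(\lambda)+\lambda nf(1)+(1-\lambda)H(\gamma)\le\sum_i\big[f(p_i)+(2\lambda-1)(1-p_i)f'(p_i)\big].$$

At $\lambda=\frac12$ the two sides are equal, by (A4) and (ii). The right side is affine in $\lambda$, and so must be the tangent to the left side at that point. This tangent is $a\ln2+\lambda nf(1)+(1-\lambda)H(\gamma)$. Evaluating it at $\lambda=1$ yields

$$\sum_iT(p_i)=a\ln2.$$

Taking all $p_i$ equal gives $T(2^{-1/n})=(a\ln2)/n$. For $1\le k\le n$, take one factor $2^{-k/n}$ and $n-k$ factors $2^{-1/n}$. This gives $T(2^{-k/n})=(k/n)a\ln2$. Monotonicity of $T$ now shows that $a\ge0$, and that $T(p)=-a\ln p$ throughout $[\frac12,1)$.

Since $h(p)+(1-p)h'(p)=-\ln p$, the continuous function

$$r(p)=\frac{f(p)-f(1)-ah(p)}{1-p}$$

has right derivative $[T(p)+a\ln p]/(1-p)^2=0$ on $[\frac12,1)$. It is therefore constant there, and (A4) gives $r(\frac12)=f(0)-f(1)$. This proves (A5) for $\frac12\le p<1$. The case $p=1$ is trivial, and exchanging $\alpha$ and $\beta$ gives the rest.

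### 7. Two consequences of measurability

Put $G=H-aS$. Extend $G$ to the cone of nonnegative multiples of ensembles by $G(c\rho)=cG(\rho)$. Since $S$ satisfies (A5) with $a=1$,

$$G(x+y)=G(x)+G(y)\qquad\text{for }x\perp y.\tag{A6}$$

The entropy is Borel. It is lower semicontinuous in the quantum case, and in the classical case it is a difference of two lower semicontinuous functions, by Fatou's lemma. Hence $G$ is Borel.

Two known consequences of Baire's theorem are needed. The first is an instance of a theorem of Christensen [14], and the second is a standard fact about convex functions. Proofs are included for completeness.

**(a)** *If $x=\sum_{k\ge1}x_k$ lies in the cone, with mutually non-overlapping $x_k\ge0$, then $G(x)=\sum_kG(x_k)$, and the series converges absolutely.*

For $E\subseteq\mathbb N$ put $\nu(E)=G(\sum_{k\in E}x_k)$, which is defined by (D2). Then $\nu$ is finitely additive, and is Borel on $\{0,1\}^{\mathbb N}$.

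Let $\epsilon>0$. The inverse image of some interval of length $\epsilon$ is non-meagre. Being Borel, it is comeagre in a cylinder fixing the first $m$ coordinates, for some $m$. Put $I=\{m+1,m+2,\dots\}$. By finite additivity, $\nu$ varies by at most $\epsilon$ on a comeagre family $\mathcal R$ of subsets of $I$.

Fix $E\subseteq I$. Symmetric difference with $E$ is a homeomorphism, so the sets $F$ for which both $F$ and $F\triangle E$ lie in $\mathcal R$ form a comeagre family $\mathcal R'$. Identify ordered partitions $I=F_1\cup F_2\cup F_3$ with points of $\{1,2,3\}^I$. The map from a partition to each part $F_i$ is continuous and open, so the inverse image of $\mathcal R'$ is comeagre. Some partition therefore has all three parts in $\mathcal R'$.

For this partition,

$$|\nu(E)-2\nu(E\cap F_i)|=|\nu(F_i\triangle E)-\nu(F_i)|\le\epsilon.$$

The three expressions inside the left-hand modulus sum to $\nu(E)$. Thus $|\nu(E)|\le3\epsilon$ for every $E\subseteq I$. Applied to tails of $\mathbb N$, this gives convergence of the series to $G(x)$. Applied to finite sets, it gives absolute convergence.

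**(b)** *A real concave Borel function on an open convex subset of a Banach space is continuous.*

For some $k$, the set where the function is at least $-k$ is comeagre in an open ball. Every point of the ball is the midpoint of two points of this set, so the function is at least $-k$ on the ball. A concave function bounded below on one ball is continuous throughout its open convex domain.

### 8. Classical ensembles

By (A6) and (a), $E\mapsto G(1_E)$ is a finite signed measure on the measurable subsets of each $X_k$, and it vanishes on null sets. Its Radon–Nikodym derivatives for different $k$ are consistent. They define a real function $A$ with $G(1_E)=\int_EA$ whenever $E$ lies in some $X_k$.

Suppose first that $\rho$ takes countably many values. Partition its support into countably many sets, each contained in some $X_k$, on which $\rho$ is constant and $A$ has one sign. Then (a) gives

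$${\rm Tr}[\rho|A|]<\infty,\qquad G(\rho)={\rm Tr}[\rho A].\tag{A7}$$

For general $\rho$, round each nonzero value down to an integer power of $2^{1/j}$, and normalise. This produces a countably-valued ensemble $\rho_j=(1+w_j)\rho$ with $2^{-1/j}\le1+w_j\le2^{1/j}$. Consequently ${\rm Tr}[\rho|A|]<\infty$ and ${\rm Tr}[\rho_jA]\to{\rm Tr}[\rho A]$.

Consider the Banach space of essentially bounded real functions $w$ on the support of $\rho$ with ${\rm Tr}[w\rho]=0$. On its open unit ball, both $H((1+w)\rho)$ and $S((1+w)\rho)$ are concave Borel functions of $w$. They are continuous by (b). Hence $G(\rho_j)\to G(\rho)$, and (A7) holds for every ensemble.

### 9. Quantum ensembles

Gleason's theorem [15] is used in the following form. Let a nonnegative function on the unit sphere of a complex Hilbert space, of finite dimension at least three, have the same sum over every orthonormal basis. Then it is the restriction of a Hermitian quadratic form.

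Suppose that $\dim\Gamma\ge3$, and put $g(\psi)=G(|\psi\rangle\langle\psi|)$ for all vectors $\psi$. Let $W$ be a subspace of finite dimension at least three, with projector $P$. By (A6), the sum of $g$ over any orthonormal basis of $W$ is $G(P)$.

On the ensembles supported in $W$, the concave function $H$ has a supporting affine function at the interior point $P/\dim W$. It is thus bounded above by some constant $u$. Pure states have zero entropy, so $u-g\ge0$ on the unit sphere of $W$. Gleason's theorem and the relation $g(z\psi)=|z|^2g(\psi)$ show that $g$ is a Hermitian quadratic form on $W$.

Since $W$ is arbitrary, polarisation of $g$ defines a Hermitian sesquilinear form $B$ on all of $\Gamma$. Each linear functional $B(\varphi,\cdot)$ is Borel, and so is continuous by (b), applied to its real and imaginary parts. Hence $B(\varphi,\psi)=\langle A\varphi|\psi\rangle$ for an everywhere-defined symmetric operator $A$. This operator is bounded, by the Hellinger–Toeplitz theorem. Applying (a) to the spectral decomposition of $\rho$ gives $G(\rho)={\rm Tr}[\rho A]$.

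If $\dim\Gamma=2$, fix an ensemble $\sigma$ on $\Gamma$. The result for $\Gamma\Gamma$ shows that $G(\rho)=G(\rho\sigma)-G(\sigma)$ is affine in $\rho$. It therefore has the required form in this case too.

### 10. Uniqueness, composition and the converse

Equation (1) is now established. The constant $a$ is fixed by (A1). The observable $A_\Gamma$ is fixed by its means in pure quantum states, or in uniform distributions on subsets of the sets $X_k$.

By (ii) and the additivity of $S$, the difference between the two sides of Eq. (2) has zero mean in every product ensemble. In the classical case, its integral vanishes on every measurable rectangle within a product of two of the sets in (D3), so it is zero almost everywhere. In the quantum case it is zero by polarisation in each factor.

Conversely, suppose that Eqs. (1) and (2) hold with $a\ge0$. The function ${\rm Tr}[\rho A]$ is Borel, being continuous for bounded $A$ and otherwise a pointwise limit of the means of bounded truncations. Hence $V$ is measurable. Properties (ii) and (iii) follow from Eq. (2) and the additivity and subadditivity of entropy. Property (iv′) follows from Eq. (4). ∎
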